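# Federated Learning with Verified Trajectory Projection: The Optimal Use of an Imperfect Auxiliary Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

A small synthetic dataset lets a federated system predict its training trajectory without communicating. Chen et al. (2023) proposed FedPTR on this basis and proved an $O(1/T)$ rate when the auxiliary gradient has error at most $\sigma_d$. In their bound, however, the auxiliary data only add an error term. We determine how much communication such data can save. For an $L$-smooth, $\ell$-weakly convex objective with initial gap $\Delta$, we give a method that finds an $\varepsilon$-stationary point in $O(\sigma_d^2\ell\Delta/\varepsilon^4)$ rounds. Smoothness enters only through an additive polylogarithmic term, and the clients need not be similar. We also prove a lower bound for all randomized algorithms with any number of local steps. For small $\varepsilon$, the optimal number of rounds is
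$$\Theta\Big(\Big(\min\Big\{\frac{\sigma_d^2}{\varepsilon^2},\sqrt{\frac L\ell}\Big\}+\frac{v^2}{\varepsilon^2}\Big)\frac{\ell\Delta}{\varepsilon^2}\Big),$$
where $v^2$ is the variance of the averaged stochastic gradient of one round.

## 1 Introduction

Communication is a main cost of federated learning, and heterogeneous data limit how much of it local training can replace. One response is to distill the global training trajectory into a synthetic dataset and train on that dataset between rounds (Pi et al., 2022). FedPTR (Chen et al., 2023) takes gradient steps of size $\eta$ on such a dataset. It then uses the resulting point as the anchor of a local proximal term with weight $\lambda$.

The convergence theorem for FedPTR assumes $L$-smooth local losses with Hessians at least $-\ell I$, where $\ell$ is their $L_-$. It also assumes $B$-local dissimilarity and an auxiliary gradient error of at most $\sigma_d$. It bounds the squared gradient norm by
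$$O(\lambda\Delta/T)+O(\eta^2\sigma_d^2),$$
under a condition that forces $\lambda\ge36L$. (The printed statement has $\lambda$ in the denominator, but the proof yields it in the numerator.) This bound is best at $\eta=0$, where the auxiliary data are unused, and it is never better than the rate of gradient descent.

Two stronger guarantees follow from known results. If $\varepsilon>\sigma_d$, training on the auxiliary data alone suffices. For smaller $\varepsilon$, one can ignore those data and run an accelerated method. Neither shows whether auxiliary data help at accuracies finer than their own error. We show that they help down to $\varepsilon\asymp\sigma_d(\ell/L)^{1/4}$ and, in the worst case, no further.

| Method | Rounds | Restriction |
|---|---|---|
| FedPTR (Chen et al., 2023) | $O(L\Delta/\varepsilon^2)$ | $B$-local dissimilarity |
| Biased descent (Ajalloeian and Stich, 2020) | $0$ | $\varepsilon>\sigma_d$ |
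| Acceleration (Lan et al., 2023) | $O(\sqrt{L\ell}\,\Delta/\varepsilon^2)$ | none |
| **Corollary 4.6** | $O(\sigma_d^2\ell\Delta/\varepsilon^4)$ | none |
| **Theorem 4.7** | $\Omega(\min\{\sigma_d^2\ell\Delta/\varepsilon^4,\sqrt{L\ell}\,\Delta/\varepsilon^2\})$ | $\varepsilon\le c\sigma_d$ |

*Table 1: Leading terms of the round complexity with exact client gradients.*

The paper makes three contributions.

- We introduce federated learning with verified trajectory projection (FedVTP). Its guarantee depends on the average auxiliary error along the run and needs no dissimilarity assumption. When $\sigma_d$ is a constant multiple of $\varepsilon$, it improves on the FedPTR bound by a factor of order $L/\ell$, and on the accelerated bound by $\sqrt{L/\ell}$.
- We prove a lower bound for randomized algorithms with adaptive local steps and unrestricted messages. It holds already for two clients and a smooth auxiliary loss.
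- We obtain the optimal round complexity up to a universal constant, with exact or stochastic gradients.

## 2 Related Work

**Federated Optimization.** FedProx (T. Li et al., 2020) and SCAFFOLD (Karimireddy et al., 2020) control client drift with proximal terms and control variates. Yuan and Li (2022) analyze FedProx without local dissimilarity. With full participation, any centralized first-order method can be run at one round per gradient. This gives the rate $\sqrt{L\ell}\,\Delta/\varepsilon^2$, obtained up to logarithms by Carmon et al. (2018) and without them by Lan et al. (2023).

**Optimization with Auxiliary Losses.** Descent with a biased gradient converges only to the level of the bias (Ajalloeian and Stich, 2020). Chayti and Karimireddy (2022) and Woodworth et al. (2023) correct a proxy loss with true gradients, and obtain rates in which a Hessian dissimilarity replaces $L$. A bound on the gradient error does not control that dissimilarity, which can be of order $L$.

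**Weakly Convex Optimization.** For $G$-Lipschitz objectives, subgradient methods need $O(G^2\ell\Delta/\varepsilon^4)$ queries to make the gradient of the Moreau envelope small (Davis and Drusvyatskiy, 2019; Davis and Grimmer, 2019). This is the closest earlier upper bound, and it corresponds to the auxiliary loss zero. Treating a general auxiliary loss as a composite term does not give our result. The remainder is $\sigma_d$-Lipschitz, but its weak convexity constant can be of order $L$.

**Lower Bounds.** J. Li and Pan (2026) and Liu and Wu (2026) prove that $G^2\ell\Delta/\varepsilon^4$ is optimal for nonsmooth objectives. They count single queries or non-adaptive batches, whereas our clients may make many adaptive queries in one round. Arjevani and Shamir (2015) and Patel et al. (2022) allow local computation, but restrict the update rules and provide no auxiliary loss.

## 3 Proposed Method

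**Preliminaries.** There are $N$ clients, and the objective is
$$f(w)=\frac1N\sum_{i=1}^Nf_i(w),\qquad w\in\mathbb R^d.$$
The server holds an auxiliary dataset with differentiable loss $\tilde f$. It may refit this dataset between rounds by any rule, such as trajectory matching (Cazenavette et al., 2022). We write $\tilde f_t$ for the loss used in round $t$. With $L$ and $\ell$ as in Assumption 4.1, put
$$\kappa=L/\ell,\qquad S=\lceil\log_2(4\kappa)\rceil,\qquad \mu_s=3\ell\,2^s.$$
Then $S\ge2$ and $L\le\mu_S\le24L$.

**Verified Projection.** A stage approximately minimizes $f+\frac\mu2\|\cdot-w\|^2$. In each round, the server projects a trajectory on the auxiliary loss plus a proximal term. The clients evaluate gradients at one random point of that trajectory, and their answers move the anchor of the next projection. The auxiliary data thus choose where to query, while the server's model of $f$ uses only client gradients. As a result, the auxiliary error is averaged out in the same way as variance.

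**Algorithm 1: $\mathrm{Stage}(w,\mu,n)$**

1. Set $y_0=w$ and $u_0=0$.
2. For $k=1,\dots,n$, using one round $t$ each:
   - Set $\lambda_k=\mu(k+3)/4$ and $c_k=w-u_{k-1}/(k\lambda_k)$.
   - *Project.* Set $z_0=y_{k-1}$ and, for $0\le r<K$,
   $$z_{r+1}=z_r-\frac{\nabla\tilde f_t(z_r)+\lambda_k(z_r-c_k)}{L+\lambda_k}.$$
   - *Verify.* Draw $r$ uniformly from $\{0,\dots,K-1\}$ and broadcast $y_k=z_r$. Each client returns the mean of $b$ stochastic gradients at $y_k$. Let $g_k$ be the average over clients.
   - *Correct.* Set $u_k=u_{k-1}+k\big(g_k+\frac\mu2(y_k-w)\big)$.
3. Return $w^+=\frac{2}{n(n+1)}\sum_{k=1}^nk\,y_k$.

**Increasing Regularization.** The first phase below finds a point close to one with a small gradient. The second phase doubles $\mu$ repeatedly, so that the gradient at the output is itself small.

**Algorithm 2: $\mathrm{FedVTP}(w^0,T,n)$**

1. Set $J=\lfloor T/(2n)\rfloor$ and $n'=\lfloor T/(2S)\rfloor$.
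2. *Phase I.* For $j=1,\dots,J$, set $w^j=\mathrm{Stage}(w^{j-1},\mu_0,n)$.
3. Draw $j$ uniformly from $\{1,\dots,J\}$ and set $w^{(0)}=w^j$.
4. *Phase II.* For $s=1,\dots,S$, set $w^{(s)}=\mathrm{Stage}(w^{(s-1)},\mu_s,n')$.
5. Return $\hat w=w^{(S)}$.

**Origin of the Ingredients.** Phase I is an inexact proximal point method, as in Davis and Grimmer (2019). A stage is a form of dual averaging (Nesterov, 2009). Correcting an approximate proximal step with a true gradient goes back to Solodov and Svaiter (1999). Paying only for prediction errors is the principle of optimistic online learning (Rakhlin and Sridharan, 2013). Phase II adapts the recursive regularization of Allen-Zhu (2018), Foster et al. (2019) and Lan et al. (2023).

## 4 Theoretical Analysis

Throughout, $c$ and $C$ denote positive universal constants.

**Assumption 4.1.** The gradient of $f$ is $L$-Lipschitz, $f+\frac\ell2\|\cdot\|^2$ is convex with $0<\ell\le L$, and $f(w^0)-\inf f\le\Delta$.

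**Assumption 4.2.** Each query by client $i$ uses a fresh independent sample and returns an unbiased estimate of $\nabla f_i$ with variance at most $\varsigma^2$. A client makes at most $b$ such queries per round. We write $v^2=\varsigma^2/(Nb)$.

**Assumption 4.3.** For all $t$ and $w$, $\|\nabla\tilde f_t(w)-\nabla f(w)\|\le\sigma_d$.

Assumption 4.1 concerns only the global loss, and its curvature conditions follow from those of Chen et al. Assumption 4.3 is the server-side form of their auxiliary condition. If a client holds the auxiliary data instead, it can perform the projection at the cost of doubling the number of rounds. We do not use their $B$-local dissimilarity condition,
$$\frac1N\sum_i\|\nabla f_i(w)\|^2\le B^2\|\nabla f(w)\|^2.\tag{1}$$

The first theorem does not need Assumption 4.3 either.

**Theorem 4.4 (Non-convex FedVTP convergence).** Suppose Assumptions 4.1 and 4.2 hold. Let $T\ge S^2$, $1\le n\le T/2$ and $K\ge200\kappa$ be integers. Write $y^t$ for the point broadcast in round $t$, and let
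$$\bar\sigma^2=\frac1T\sum_t\mathbb E\|\nabla\tilde f_t(y^t)-\nabla f(y^t)\|^2 .$$
Then Algorithm 2 uses at most $T$ rounds, and
$$\mathbb E\|\nabla f(\hat w)\|^2\le2^{12}\left[\frac{n\ell\Delta}{T}+\Big(\frac1n+\frac{S^2}{T}\Big)(\bar\sigma^2+v^2)\right].$$

Appendix A contains the proof. Like the FedPTR bound, this one has an optimization term and an auxiliary error term. The factor $\lambda\ge36L$ has been replaced by $n\ell$, where $n$ can be as small as one. More accurate auxiliary data allow a smaller $n$, and therefore fewer rounds.

**Remark 4.5.** Only the errors at the broadcast points matter. This suits trajectory matching, which is designed to be accurate near the current trajectory. The number $K$ of auxiliary steps per round is independent of $T$ and of the target accuracy.

**Corollary 4.6.** Under Assumptions 4.1–4.3, FedVTP attains $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon^2$ in
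$$O\left(\Big(1+\frac{\sigma_d^2+v^2}{\varepsilon^2}\Big)\Big(\frac{\ell\Delta}{\varepsilon^2}+S^2\Big)\right)$$
rounds.

To see this, take $C=3\cdot2^{12}$, $n=1+\lceil C(\sigma_d^2+v^2)/\varepsilon^2\rceil$ and $T=\lceil Cn(\ell\Delta/\varepsilon^2+S^2)\rceil$ in Theorem 4.4.

For the lower bound, a *$T$-round algorithm* operates as follows. In each round, the server queries the value and gradient of $\tilde f$ and broadcasts everything it knows. Each client then adaptively queries $\tilde f$ and its own oracle, and uploads everything it knows. After round $T$, the server may query $\tilde f$ again before choosing $\hat w$.

Query points, computation and shared randomness are unrestricted. Each party makes at most $Q$ auxiliary queries per round, where $Q$ is arbitrary but does not depend on the dimension. When $\varsigma=0$, client queries may also return function values.

**Theorem 4.7 (Lower bound).** Let $N\ge2$, $b,Q\ge1$, $\varsigma\ge0$, $0<\ell\le L$ and $0<\varepsilon\le c\min\{\sigma_d,\sqrt{\ell\Delta}\}$. Put $A=\min\{\sigma_d^2/\varepsilon^2,\sqrt\kappa\}$, and suppose that
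$$T\le c\Big(A+\frac{v^2}{\varepsilon^2}\Big)\frac{\ell\Delta}{\varepsilon^2}.$$
Then there is a dimension in which every $T$-round algorithm has
$$\Pr\big(\|\nabla f(\hat w)\|\ge2\varepsilon\big)\ge\tfrac12$$
on some instance satisfying Assumptions 4.1–4.3. In this instance, each $f_i$ is $C^\infty$ with $-\ell I\preceq\nabla^2f_i\preceq LI$, the auxiliary loss is fixed and $L$-smooth, and (1) holds with $B\le CA$.

Appendix B contains the proof. The hard instance satisfies all the assumptions that Chen et al. place on the losses. In particular, dissimilarity of order $A$ or larger does not permit a faster method.

**Corollary 4.8 (Optimal round complexity).** Let $N\ge2$. Let $T^*$ be the least number of rounds in which some algorithm attains $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon^2$ on all instances satisfying Assumptions 4.1–4.3, in all dimensions. If $\varepsilon>\sigma_d$, then $T^*=0$. If $\varepsilon\le c\min\{\sigma_d,\sqrt{\ell\Delta}/S\}$, then
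$$T^*=\Theta\left(\Big(\min\Big\{\frac{\sigma_d^2}{\varepsilon^2},\sqrt{\frac L\ell}\Big\}+\frac{v^2}{\varepsilon^2}\Big)\frac{\ell\Delta}{\varepsilon^2}\right).$$

Appendix C contains the proof. FedVTP attains the first branch of the minimum, and known acceleration techniques attain the second.

**Remark 4.9.** The lower bound also limits distillation. A procedure that always produces an auxiliary loss with gradient error at most $\varepsilon$ can reach $\mathbb E\|\nabla f\|^2<2\varepsilon^2$ with no further communication, by Lemma A.1. In the worst case, it therefore needs the number of rounds given by Theorem 4.7.

## 5 Conclusion

Auxiliary data with gradient error $\sigma_d$ can save communication at accuracies well below $\sigma_d$, and Corollary 4.8 gives the size of the saving up to a constant. The upper bound is for a modified method with full participation, and we have not tested it experimentally. Our optimality claim does not cover fixed dimension, dissimilarity $B\ll A$, or auxiliary losses that are themselves $\ell$-weakly convex. We also do not know whether the additive $S^2$ in Corollary 4.6 is necessary.

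## A Proof of Theorem 4.4

We may assume $\bar\sigma<\infty$. Each broadcast point is uniform on its trajectory, so the auxiliary error at every $z_r$ with $r<K$ is square integrable. Since $\nabla f$ is Lipschitz, induction shows that all iterates are square integrable. All expectations below are therefore finite.

The first lemma is the standard estimate for biased descent.

**Lemma A.1.** Let $\Phi$ be $\Lambda$-smooth and bounded below, and let $z_{r+1}=z_r-(\nabla\Phi(z_r)+e_r)/\Lambda$. Then
$$\frac1K\sum_{r<K}\|\nabla\Phi(z_r)\|^2\le\frac{2\Lambda(\Phi(z_0)-\inf\Phi)}K+\frac1K\sum_{r<K}\|e_r\|^2.$$

*Proof.* Smoothness gives $\Phi(z_{r+1})\le\Phi(z_r)-(\|\nabla\Phi(z_r)\|^2-\|e_r\|^2)/(2\Lambda)$. Sum over $r$. ∎

For a stage with input $w$, parameter $\mu\ge3\ell$ and output $w^+$, define
$$F=f+\tfrac\mu2\|\cdot-w\|^2,\qquad p=\arg\min F,\qquad a=\nabla f(p)=\mu(w-p),$$
$$\Gamma=F(w)-F(p),\qquad\delta=F(w^+)-F(p).$$
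The function $F$ is $\mu/2$-strongly convex, and $f\le F$. Hence
$$\|a\|^2\le4\mu\Gamma,\qquad\mu\|w^+-p\|^2\le4\delta,\qquad f(w^+)\le f(w)-\Gamma+\delta.\tag{2}$$
A subscript $j$ refers to stage $j$ of Phase I. A superscript $(s)$ refers to the stage with output $w^{(s)}$, so $(0)$ is the randomly selected stage of Phase I.

**Lemma A.2.** Whatever points the stages return,
$$\sum_{j=1}^J\|a_j\|^2\le12\ell\Delta+4\mu_0\sum_{j=1}^J\delta_j,\tag{3}$$
$$(1-2^{-s})\|a^{(s)}\|^2\le\|a^{(s-1)}\|^2+4\mu_{s-1}\delta^{(s-1)}\qquad(1\le s\le S),\tag{4}$$
$$\|\nabla f(\hat w)\|^2\le8\|a^{(0)}\|^2+32\sum_{s=0}^S\mu_s\delta^{(s)}.\tag{5}$$

*Proof.* Telescoping the last inequality in (2) gives $\sum_j\Gamma_j\le\Delta+\sum_j\delta_j$. The first inequality in (2) then gives (3).

For (4), let unprimed symbols refer to stage $(s-1)$ and primed symbols to stage $(s)$. Thus $\mu'=2\mu$ and $a'=\mu'(w^+-p')$. Expanding the quadratic in $F$ gives
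$$\delta=f(w^+)-f(p)-\langle a,w^+-p\rangle+\tfrac\mu2\|w^+-p\|^2.$$
By weak convexity,
$$f(p')\ge f(p)+\langle a,p'-p\rangle-\tfrac\ell2\|p'-p\|^2,$$
$$f(w^+)\ge f(p')+\langle a',w^+-p'\rangle-\tfrac\ell2\|w^+-p'\|^2.$$
Add these, and use $\|p'-p\|^2\le2\|w^+-p\|^2+2\|w^+-p'\|^2$ and $\mu/2\ge\ell$. This yields
$$\delta\ge\langle a'-a,w^+-p'\rangle-\frac{3\ell}2\|w^+-p'\|^2\ge\frac{(1-3\ell/\mu')\|a'\|^2-\|a\|^2}{2\mu'}.$$
Since $3\ell/\mu'=2^{-s}$, this is (4).

We have $\prod_{s\ge1}(1-2^{-s})\ge\frac12(1-\sum_{s\ge2}2^{-s})=\frac14$. Iterating (4) therefore gives
$$\|a^{(S)}\|^2\le4\|a^{(0)}\|^2+16\sum_{s<S}\mu_s\delta^{(s)}.$$
Finally, (2) and $L\le\mu_S$ give
$$\|\nabla f(\hat w)\|^2\le2\|a^{(S)}\|^2+2L^2\|\hat w-p^{(S)}\|^2\le2\|a^{(S)}\|^2+8\mu_S\delta^{(S)}.$$
The last two displays imply (5). ∎

Now consider one run of Algorithm 1. Let $\xi_k=g_k-\nabla f(y_k)$, and define
$$q_k(x)=F(y_k)+\langle\nabla F(y_k)+\xi_k,x-y_k\rangle+\tfrac\mu4\|x-y_k\|^2,$$
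$$\Psi_k=\sum_{j\le k}j\,q_j,\qquad\Psi_0=0,\qquad\Phi_k=F+\Psi_{k-1}/k.$$
The quadratic $\Phi_k-f$ has Hessian $\lambda_kI$, and its gradient at $w$ is $u_{k-1}/k$. Thus
$$\nabla\Phi_k(x)=\nabla f(x)+\lambda_k(x-c_k).$$
The projection step is therefore the iteration of Lemma A.1 for $\Phi_k$, with $\Lambda_k=L+\lambda_k$ and $e_r=\nabla\tilde f_t(z_r)-\nabla f(z_r)$. Put
$$\rho_k=\nabla\Phi_k(y_k)+\xi_k,\qquad U=\sum_{k=1}^n\mathbb E\|\rho_k\|^2.$$

**Lemma A.3.** A stage of length $n$ satisfies
$$\mathbb E\sum_{k=1}^nk\big(F(y_k)-F(p)\big)\le\frac{2U}\mu,\qquad\mu\,\mathbb E\delta\le\frac{4U}{n(n+1)}.$$

*Proof.* The quadratic $\Psi_k$ has Hessian $\frac{\mu k(k+1)}4I$, and $\nabla\Psi_k(y_k)=k\rho_k$. Hence
$$\Psi_k(y_k)-\min\Psi_k\le2\|\rho_k\|^2/\mu.\tag{6}$$
Also $\Psi_k(y_k)\ge\min\Psi_{k-1}+kF(y_k)$. Summing over $k$ gives
$$\sum_kkF(y_k)-\frac2\mu\sum_k\|\rho_k\|^2\le\min\Psi_n\le\Psi_n(p).$$
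Strong convexity gives $q_k(p)\le F(p)+\langle\xi_k,p-y_k\rangle$. The last term has mean zero, because $p$ and $y_k$ are fixed before $\xi_k$ is drawn. This proves the first claim. The second follows from the convexity of $F$. ∎

**Lemma A.4.** Let $U_{\rm tot}$ be the sum of $U$ over all stages, and let $V=\bar\sigma^2+v^2$. Then $U_{\rm tot}\le2TV+\ell\Delta$.

*Proof.* Lemma A.1, the uniform choice of $r$ and Assumption 4.2 give
$$U_{\rm tot}\le TV+\frac2K\sum_{\text{rounds}}\Lambda_k\,\mathbb E\big[\Phi_k(y_{k-1})-\min\Phi_k\big].\tag{7}$$

For $k\ge2$, inequality (6) gives
$$\Phi_k(y_{k-1})-\min\Phi_k\le F(y_{k-1})-F(p)+\frac{2\|\rho_{k-1}\|^2}{\mu k}.$$
Moreover, $\Lambda_k\le(L+\mu)k\le2(L+\mu)(k-1)$. By Lemma A.3, the rounds with $k\ge2$ in one stage contribute at most $6(1+L/\mu)U\le8\kappa U$ to the sum in (7).

For $k=1$, the bracket in (7) equals $\Gamma$, and $\Lambda_1\le25L$. By (2), $f(w^{(0)})\le f(w^0)+\sum_j\delta_j$. Telescoping (2) in each phase therefore gives $\sum\Gamma\le2\Delta+2\sum\delta$, with both sums over all stages. Lemma A.3 gives $\sum\mathbb E\delta\le2U_{\rm tot}/(3\ell)$. These rounds thus contribute at most $50L\Delta+34\kappa U_{\rm tot}$.

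The sum in (7) is at most $50\kappa(\ell\Delta+U_{\rm tot})$. Since $K\ge200\kappa$, we obtain $U_{\rm tot}\le TV+\frac12(\ell\Delta+U_{\rm tot})$. ∎

*Proof of Theorem 4.4.* The method uses $Jn+Sn'\le T$ rounds. Lemma A.3, inequality (3) and the uniform choice of stage $(0)$ give
$$\mu_0\mathbb E\delta^{(0)}\le\frac{4U_{\rm tot}}{Jn^2},\qquad\mathbb E\|a^{(0)}\|^2\le\frac{12\ell\Delta}J+\frac{16U_{\rm tot}}{Jn^2},\qquad\sum_{s=1}^S\mu_s\mathbb E\delta^{(s)}\le\frac{4U_{\rm tot}}{n'^2}.$$
Insert these into (5), and use $J\ge T/(4n)$, $n'\ge T/(4S)$ and Lemma A.4:
$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{384\,n\ell\Delta}T+\Big(\frac{1024}{nT}+\frac{2048S^2}{T^2}\Big)(2TV+\ell\Delta).$$
Since $S^2\le T$, the terms containing $\ell\Delta$ total at most $3456\,n\ell\Delta/T$. The remaining terms total at most $4096(1/n+S^2/T)V$. ∎

## B Proof of Theorem 4.7

We build a chain whose coordinates must be discovered in order, following Carmon et al. (2020). Convex blocks lie between non-convex links, as in H. Li et al. (2021) and J. Li and Pan (2026). The latter also use a compensated link similar to ours. The odd–even split between clients comes from Arjevani and Shamir (2015), and the flat regions near zero from Woodworth and Srebro (2016). The smooth tail indicator and the Bernoulli oracle adapt Arjevani et al. (2023).

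The additional task here is to construct a globally accurate auxiliary loss that reveals no new coordinate. For blocks of length $n$, we do so with error $O(\sqrt n)$.

### B.1 The chain

Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
$$h(t)=\int_{-\infty}^t\theta,\qquad H(t)=\int_{-\infty}^th,\qquad\psi(t)=6\theta(t-1).$$
Note that $(t-1)_+\le h(t)\le t_+$.

Take integers $n\ge3$ and $J\ge1$, and let $D=J(n+1)$. Index $x\in\mathbb R^D$ by pairs $(j,k)$ with $1\le j\le J$ and $0\le k\le n$. We also number these pairs $1,\dots,D$ in lexicographic order. Define the *heights* $y_{j,k}=\omega_kx_{j,k}$, where $\omega_0=\omega_n=1$ and $\omega_k=\sqrt n$ otherwise. Set $y_{0,n}=2$. The *links* and *springs* are, respectively,
$$E_{j,0}=h\big(\psi(y_{j-1,n})-y_{j,0}-1\big)-\psi(y_{j-1,n}),$$
$$E_{j,k}=\tfrac1n\,h\big(n(y_{j,k-1}-y_{j,k})-1\big)\qquad(1\le k\le n).$$
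The term $E_m$ involves only $x_{m-1}$ and $x_m$. With $\tau=1/(4n^{3/2})$,
$$E_m=0\quad\text{if }m\ge2\text{ and }|x_{m-1}|,|x_m|\le2\tau.\tag{8}$$

Let $P=\sum_mE_m$. Split the clients into groups $I_0$ and $I_1$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. For $i\in I_e$, let $P_i$ be the sum of all links plus $N/|I_e|$ times the sum of the springs $E_m$ with $m\equiv e\pmod2$. These weights are at most $3$, and $P=\frac1N\sum_iP_i$.

**Lemma B.1.**

1. $P\ge-6J$ and $-6\le P_i(0)=P(0)\le0$.
2. $-CI\preceq\nabla^2P_i\preceq Cn^2I$, and every partial derivative of $P_i$ is at most $C\sqrt n$ in absolute value.
3. $\|\nabla P_i\|\le Cn\|\nabla P\|$.
4. If $x_D\le2$, then $\|\nabla P(x)\|\ge1/\sqrt3$.

*Proof.* We have $h\ge0$ and $\psi\le6$, and the only nonzero term at the origin is $E_1=h(5)-6$. This gives part 1.

Each spring is convex, with Hessian norm at most $Cn^2$ and partial derivatives at most $\sqrt n$ in absolute value. Each link has first and second derivatives bounded by $C$. Every coordinate occurs in at most two terms, so part 2 follows.

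Let $\varphi_{j,k}\in[0,1]$ be the value of $\theta$ at the argument of $h$ in $E_{j,k}$. Put $\varphi_{j,n+1}=-\psi'(y_{j,n})(1-\varphi_{j+1,0})$ for $j<J$, and $\varphi_{J,n+1}=0$. Then
$$\partial_{j,k}P=\omega_k(\varphi_{j,k+1}-\varphi_{j,k}).\tag{9}$$
Write $\nabla_jP$ for the gradient in block $j$. Since $\varphi_{j,0}\ge0\ge\varphi_{j,n+1}$ and $\sum_k\omega_k^{-2}\le3$,
$$\max_k|\varphi_{j,k}|\le\sum_{k=0}^n|\varphi_{j,k+1}-\varphi_{j,k}|\le\sqrt3\,\|\nabla_jP\|.\tag{10}$$
Each of the $n+1$ partial derivatives of $P_i$ in block $j$ is at most $6\sqrt n\max_k|\varphi_{j,k}|$ in absolute value. Together with (10), this gives part 3.

If $\|\nabla P\|<1/\sqrt3$, then every $\varphi_{j,k}$ is less than $1$, so every argument of $h$ is less than $1$. In that case $y_{j-1,n}\ge2$ implies $y_{j,0}>4$, and the height drops by less than $2/n$ across each spring. Hence $y_{j,n}>2$. Induction on $j$ gives $x_D>2$, which proves part 4. ∎

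### B.2 The auxiliary loss

Define
$$s_m(x)=\sum_{k\ge m}\theta(|x_k|/\tau-1)^2,\qquad\mathcal T_m(x)=x_m\,\theta(s_m(x)),\qquad\tilde P=P\circ\mathcal T.$$
These functions are $C^\infty$, and $\tilde P(0)=P(0)$. Write $x_{\le m}$ for $x$ with all coordinates after the $m$-th set to zero.

**Lemma B.2.** We have $\|\nabla\tilde P-\nabla P\|\le C\sqrt n$ and $\|\nabla^2\tilde P\|\le Cn^2$. On the open set $O_m=\{x:|x_k|<\tau\text{ for all }k>m\}$:

1. $\tilde P(x)=\tilde P(x_{\le m})$.
2. $P(x)=P(x_{\le m+1})$.
3. $P_i(x)=P_i(x_{\le m})$, provided that $E_{m+1}$ is a spring absent from $P_i$.

*Proof.* On $O_m$ we have $\mathcal T(x)=\mathcal T(x_{\le m})$. By (8), the terms $E_k$ with $k\ge m+2$ vanish on $O_m$. This proves the three identities.

For the derivative bounds, fix $x$ and let $m$ be the first index with $s_m(x)<1$. If there is none, then $\mathcal T$ agrees with the identity to second order at $x$, and the bounds follow from Lemma B.1.

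Otherwise, $\mathcal T_k$ agrees with $x_k$ to second order at $x$ for each $k<m$. For $k\ge m$ we have $|\mathcal T_k(x)|\le|x_k|<2\tau$. By (8), $P$ is independent of the coordinates after $m$, both near $x$ and near $\mathcal T(x)$. With $\mathbf e_k$ the standard basis vectors, it follows that
$$\nabla\tilde P(x)=\sum_{k<m}\partial_kP(\mathcal Tx)\,\mathbf e_k+\partial_mP(\mathcal Tx)\,\nabla\mathcal T_m(x).$$

We have $\|\nabla s_m\|\le C\sqrt{s_m}/\tau\le C/\tau$. The matrix $\nabla^2s_m$ is diagonal, with norm at most $C/\tau^2$. Since $|x_m|<2\tau$, we obtain $\|\nabla\mathcal T_m\|\le C$ and $\|\nabla^2\mathcal T_m\|\le C/\tau$.

For $k\le m-2$ we have $\partial_kP(\mathcal Tx)=\partial_kP(x)$. Thus $\nabla\tilde P(x)-\nabla P(x)$ is a sum of at most four vectors, each of norm at most $C\sqrt n$. The Jacobian of $(\mathcal T_1,\dots,\mathcal T_m)$ has norm at most $C$, so the chain rule gives
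$$\|\nabla^2\tilde P(x)\|\le Cn^2+C\sqrt n/\tau\le Cn^2.\qquad∎$$

### B.3 Hiding the coordinates

Let $d=DM$, and divide the coordinates of $\mathbb R^d$ into $D$ groups of size $M$. Choose one coordinate $\pi_m$ from each group, and write $w_\pi=(w_{\pi_1},\dots,w_{\pi_D})$. Let $R=C_0D$, where $C_0\ge12$ is a constant fixed below, and let $\chi(w)=1-\theta(\|w\|/R-2)$. Define $f_i$, $f$ and $\tilde f$ by substituting $G=P_i$, $P$ and $\tilde P$ into
$$w\mapsto\chi(w)\,G(w_\pi)+H(\|w\|-R).\tag{11}$$

**Lemma B.3.** There is a universal $C_1\ge1$ such that, for every $M$ and $\pi$:

1. $f(0)-\inf f\le6J$ and $-C_1I\preceq\nabla^2f_i\preceq C_1n^2I$.
2. $\|\nabla^2\tilde f\|\le C_1n^2$ and $\|\nabla\tilde f-\nabla f\|\le C_1\sqrt n$.
3. $\|\nabla f_i\|\le C_1n\|\nabla f\|$.
4. If $\|w\|\ge2R$ or $w_{\pi_D}\le2$, then $\|\nabla f(w)\|\ge1/7$.

*Proof.* We identify $\mathbb R^D$ with the span of the chosen coordinates. Each $G$ has $\|\nabla G\|\le C\sqrt{nD}\le CD$, so $|G|\le CDR$ on the support of $\chi$. Also $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. Consequently,
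$$\|\nabla(\chi G)\|\le C_2D,\qquad\|\nabla^2(\chi G)-\chi\nabla^2G\|\le C,$$
with $C_2$ independent of $C_0$. Fix $C_0=\max\{12,4C_2\}$.

The radial term in (11) is nonnegative, and its Hessian lies between $0$ and $I$. On the support of $\chi$ we have $|\tilde P-P|\le C\sqrt nR$. Parts 1 and 2 now follow from Lemmas B.1 and B.2.

If $\|w\|\ge2R$, the radial gradient has norm $h(\|w\|-R)\ge R/2\ge2C_2D$. Hence $\|\nabla f\|\ge R/4\ge1$ and $\|\nabla f_i\|\le3\|\nabla f\|$.

Now let $\|w\|<2R$ and $x=w_\pi$. Here
$$\nabla f(w)=\nabla P(x)+\alpha w,\qquad\nabla f_i(w)=\nabla P_i(x)+\alpha w,$$
where $\alpha\ge0$, and $\alpha=0$ unless $\|w\|>R$. We claim that $\alpha\|w\|\le3\|\nabla f(w)\|$.

Assume $\|w\|>R$. Let $\bar x$ be obtained from $x$ by clipping every height to $[0,6]$. Then $\|\bar x\|\le6\sqrt D\le\|w\|/2$. Let $e_{j,k}$ be $y_{j,k}$ minus its clipped value, which is a nondecreasing function of $y_{j,k}$. By (9),
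$$\langle\nabla P(x),x-\bar x\rangle=\sum_j\Big[-\varphi_{j,0}e_{j,0}+\sum_{k=1}^n\varphi_{j,k}(e_{j,k-1}-e_{j,k})+\varphi_{j,n+1}e_{j,n}\Big].$$
Every term is nonnegative:

- If $\varphi_{j,0}>0$, then $y_{j,0}<5$, so $e_{j,0}\le0$.
- If $\varphi_{j,k}>0$ with $1\le k\le n$, then $y_{j,k-1}>y_{j,k}$, so $e_{j,k-1}\ge e_{j,k}$.
- If $\varphi_{j,n+1}\ne0$, then $1<y_{j,n}<2$, so $e_{j,n}=0$.

It follows that
$$\tfrac32\|w\|\,\|\nabla f(w)\|\ge\langle\nabla f(w),w-\bar x\rangle\ge\tfrac\alpha2\|w\|^2,$$
which proves the claim. Hence $\|\nabla P(x)\|\le4\|\nabla f(w)\|$. Parts 3 and 4 follow from Lemma B.1 and $4\sqrt3<7$. ∎

### B.4 Counting rounds

*Proof of Theorem 4.7.* Take $w^0=0$. Replace each function $g\in\{f_i,f,\tilde f\}$ by $\gamma\,g(\cdot/\beta)$, where
$$\gamma/\beta=14\varepsilon,\qquad\gamma/\beta^2=\ell/(9C_1).$$
Thus $\gamma=1764C_1\varepsilon^2/\ell$. Set
$$J=\Big\lfloor\frac\Delta{6\gamma}\Big\rfloor,\qquad n_*=\Big\lfloor\min\Big\{3\sqrt\kappa,\frac{\sigma_d^2}{196C_1^2\varepsilon^2}\Big\}\Big\rfloor.$$
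For small $c$, we have $J\ge1$, $n_*\ge3$, $J\asymp\ell\Delta/\varepsilon^2$ and $n_*\asymp A$. For every $3\le n\le n_*$, Lemma B.3 shows that the scaled losses have all the properties listed in the theorem. The threshold $1/7$ becomes $2\varepsilon$.

We work in unscaled coordinates and draw the $\pi_m$ independently and uniformly from their groups. It suffices to prove the two terms of the bound separately, since their sum is at most twice the larger one.

**The term $A\ell\Delta/\varepsilon^2$.** Take $n=n_*$ and exact oracles, and suppose $4T<D$. We assign a *level* to every query.

- Server queries in round $t$ have level $4t-4$.
- Queries by client $i$ in round $t$ have a fixed level $m\in\{4t-4,\dots,4t-1\}$ for which $E_{m+1}$ is a spring absent from $P_i$.
- The final server queries have level $4T$. We count the output as one of them.

The client level exists because four consecutive indices contain at most one link, and hence a spring of each parity.

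Consider an ideal run in which a query of level $m$ is answered from (11) with $G(w_\pi)$ replaced by $G((w_\pi)_{\le m})$. This answer involves only $\pi_1,\dots,\pi_m$. A party making a query of level $m$ has seen only answers of level at most $m$. Given the random seed, that query is therefore independent of $\pi_{m+1},\dots,\pi_D$.

Call a query $w$ of level $m$ *bad* if $\|w\|\le3R$ and $w_\pi\notin O_m$. A vector of norm at most $3R$ has at most $9R^2/\tau^2$ coordinates of magnitude at least $\tau$. Each ideal query is thus bad with probability at most $9R^2/(\tau^2M)$. The number of queries is bounded independently of $M$. For large $M$, the probability that any query is bad is at most $1/4$.

At a query that is not bad, the true and ideal answers agree. This follows from Lemma B.2 when $w_\pi\in O_m$, and from the vanishing of $\chi$ when $\|w\|>3R$. By induction, the two runs coincide whenever no ideal query is bad. In that case the output satisfies $\|\hat w\|>3R$ or $|\hat w_{\pi_D}|<\tau$, and Lemma B.3 gives $\|\nabla f(\hat w)\|\ge1/7$.

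Averaging over $\pi$ yields a fixed instance on which this happens with probability at least $3/4$. Since $D\asymp A\ell\Delta/\varepsilon^2$, the first term follows.

**The term $v^2\ell\Delta/\varepsilon^4$.** If $\varsigma^2<588C_1^2\varepsilon^2$, this term is at most a constant times the first. Otherwise put $q=588C_1^2\varepsilon^2/\varsigma^2\le1$. Take $n=3$, so that $D=4J$, and give every client the loss $f$. Answer each client query by
$$\nabla\tilde f(w)+\frac Zq\big(\nabla f(w)-\nabla\tilde f(w)\big),\qquad Z\sim\mathrm{Bernoulli}(q),$$
with a fresh coin $Z$. This estimate is unbiased. After scaling, its variance is at most $3C_1^2(14\varepsilon)^2/q=\varsigma^2$.

We may assume that each client makes exactly $b$ such queries per round. Order all queries by round, with the server first and then the clients one after another. Let the level of a query be the number of earlier coins equal to one, capped at $D$. In the ideal run, answer a query of level $m$ with $\tilde P$ truncated at $m$ and $P$ truncated at $\min\{m+1,D\}$.

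An answer involves $\pi_{m+1}$ only if its coin equals one. Given the seed and all coins, a query of level $m$ therefore again depends only on $\pi_1,\dots,\pi_m$. By Lemma B.2 and the previous argument, with probability at least $3/4$ no query is bad and the runs coincide.

If $qNbT\le J$, Markov's inequality shows that the output has level less than $D$ with probability at least $3/4$. Both events hold with probability at least $1/2$, and then $\|\nabla f(\hat w)\|\ge1/7$. Averaging again fixes $\pi$. Since $J/(qNb)\asymp v^2\ell\Delta/\varepsilon^4$, the second term follows. ∎

## C Proof of Corollary 4.8

If $\varepsilon>\sigma_d$, the server takes $K$ steps of size $1/L$ on $\tilde f$ and returns a uniformly random iterate. By Lemma A.1, the expected squared gradient norm is at most $\sigma_d^2+2L\Delta/K$. This is at most $\varepsilon^2$ for large $K$.

In the other regime, Theorem 4.7 gives the lower bound. Since $\varepsilon\le\sigma_d$ and $S^2\le\ell\Delta/\varepsilon^2$, Corollary 4.6 gives the upper bound $O((\sigma_d^2+v^2)\ell\Delta/\varepsilon^4)$.

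It remains to attain $O((\sqrt\kappa+v^2/\varepsilon^2)\ell\Delta/\varepsilon^2)$. For $v=0$, this is the rate of Lan et al. (2023). We derive it from Lemma A.2 for completeness.

We use the following guarantee for the AC-SA method of Ghadimi and Lan (2012). Let $F$ be $\Lambda$-smooth and $\nu$-strongly convex with minimizer $p$. Starting from $w$ and using $m$ unbiased gradients of variance at most $v^2$, AC-SA returns $w^+$ with
$$\mathbb EF(w^+)-F(p)\le\frac{2\Lambda\|w-p\|^2}{m^2}+\frac{8v^2}{\nu m}.$$

Run the outer loop of Algorithm 2 with $J$ stages in Phase I, and solve every stage by AC-SA. For a stage with parameter $\mu_s$, use $\max\{m_s,n_s\}$ rounds, where
$$m_s=\big\lceil4\cdot2^{s/4}\sqrt{1+L/\mu_s}\,\big\rceil,\qquad n_0=n,\qquad n_s=Sn\quad(s\ge1).$$
With $\Lambda=L+\mu_s$ and $\nu=\mu_s/2$, the guarantee becomes
$$\mu_s\mathbb E\delta\le\tfrac18\,2^{-s/2}\,\mathbb E\|a\|^2+16v^2/n_s.$$
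Then (3) gives $\mathbb E\|a^{(0)}\|^2\le24\ell\Delta/J+128v^2/n$, and (4) gives
$$(1-2^{-s})\,\mathbb E\|a^{(s)}\|^2\le\big(1+2^{-(s+1)/2}\big)\mathbb E\|a^{(s-1)}\|^2+64v^2/n_{s-1}.$$
The product $\prod_{s\ge1}(1+2^{-(s+1)/2})/(1-2^{-s})$ converges, and $\sum_{s=0}^S1/n_s=2/n$. Hence $\mathbb E\|a^{(s)}\|^2\le C(\ell\Delta/J+v^2/n)$ for every $s$. By (5), a bound of the same form holds for $\mathbb E\|\nabla f(\hat w)\|^2$.

Since $\mu_s\le24L$, we have $m_s\le C2^{-s/4}\sqrt\kappa$. The total number of rounds is therefore at most $C(J+1)\sqrt\kappa+(J+S^2)n$. Taking $J=\lceil C\ell\Delta/\varepsilon^2\rceil$ and $n=1+\lceil Cv^2/\varepsilon^2\rceil$ gives the required bound. ∎
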